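# Hierarchical Selection of Fixed and Random Effects with Unknown Links and Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint selection in a generalized linear mixed model (GLMM) decides whether each covariate has no effect, a fixed effect, or a composite (fixed and random) effect. We show that this can be done from two responses per cluster without knowing the link, the random effects distribution, or the covariate distribution. We assume that the mean of a bounded response is a nondecreasing, cluster-specific function of a linear predictor involving at most $s$ of $p$ candidate covariates. The covariates are identically distributed across $n$ independent clusters and are independent of the cluster effects. Slopes are measured relative to a reference covariate with a positive effect, and fixed slopes have a known bound. Our procedure, BASTE (BAlanced Shift TEst), is hierarchical and controls the familywise error rate in finite samples. Under an overlap condition, and provided the links are not flat, it finds fixed effects and random slope variances of order $\{s\log(np)/n\}^{1/2}$. For $s^2\le n$, both thresholds are optimal up to logarithmic factors. If the covariates at the two visits are independent and identically distributed and $s^2\log(np)\le n$, the variance threshold falls to $\{\log(np)/n\}^{1/2}$. For $n$ at most polynomial in $p$, this order cannot be improved even in a fully specified logistic GLMM. BASTE takes time exponential in $s$. If learning parity with noise is hard, no polynomial-time procedure has the same guarantees.

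**Keywords:** balancing weights, generalized linear mixed models, minimax rates, misspecification, random effects, variable selection

## 1 Introduction

Hui, Müller and Welsh (2017a) formulated joint selection in generalized linear mixed models (GLMMs) as a hierarchical problem: a covariate is omitted, enters as a fixed effect, or enters as a *composite* effect with both a fixed and a random part. Their CREPE penalty enforces this structure. Its theory takes the link as known, the random effects as Gaussian, and the number of candidate random effects as fixed and smaller than the cluster size. They left the ultra high-dimensional case open, and expected it to require growing clusters.

The distributional assumptions matter most for the distinction on which the hierarchy rests. Under a nonlinear link, a covariate with a constant coefficient moves the mean by different amounts in different clusters, depending on all the other random effects. A likelihood separates this from a true random slope by using the assumed link and the assumed joint distribution of the effects. With small clusters and many random slopes, neither assumption is easy to check. We therefore ask whether fixed and composite effects can be distinguished without them, and at what cost.

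For linear models, moment equations remove the need for normality (Hermann and Holzmann (2021), Botosaru and Powell (2026), Chen et al. (2026)), and Thompson et al. (2025) gave a scalable hierarchical method based on the Gaussian likelihood. For GLMMs, Hui et al. (2017b) let the clusters grow, while Lin (1997) tested that all variance components vanish, with a known link but an unspecified random effects distribution. Random coefficient distributions for binary responses are identified under suitable conditions (Ichimura and Thompson (1998), Fox et al. (2012)), but their estimation rates deteriorate with the dimension (Gautier and Kitamura (2013)). The closest question is that of Breunig and Hoderlein (2018), who test whether a coefficient is degenerate when the dimension is fixed. We know of no selection guarantee with an unknown link, bounded clusters, and a growing number of random slopes of unknown distribution.

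We propose a procedure called BASTE (BAlanced Shift TEst) for this setting. Each cluster may have its own monotone link and its own sparse vector of slopes, measured relative to a reference covariate. With $n$ clusters of size two, $p$ candidates, sparsity $s$, and $\ell$ of order $\log(np)$, BASTE has the following thresholds. They hold under the conditions of Sections 2 and 3 when $s^2\ell\le n$.

| Covariates at the two visits | Size of a fixed effect | Variance of a random slope |
|---|---|---|
| Independent, identically distributed | $\sqrt{s\ell/n}$ | $\sqrt{\ell/n}$ |
| Dependent | $\sqrt{s\ell/n}$ | $\sqrt{s\ell/n}$ |

There is no curse of dimensionality, although an $s$-dimensional mixing distribution is unspecified. We prove that the entry $\sqrt{\ell/n}$ has the optimal order even for a correctly specified model when $\log n=O(\log p)$, and that the other entries are optimal up to logarithms. With independent visits, then, dropping the distributional assumptions costs about $\sqrt s$ for fixed effects but only a constant for random effects. This reverses the familiar low-dimensional picture, in which inference on fixed effects is the more robust (McCulloch and Neuhaus (2011), Hui et al. (2021)).

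Three ingredients are borrowed. Comparing shifts in two covariates to eliminate a link goes back to Stoker (1986) and Horowitz and Härdle (1996). Minimizing worst-case imbalance follows Zubizarreta (2015) and Hirshberg and Wager (2021). Multiplying statistics from two halves of a cluster is used by Kong et al. (2020), among others. Our observation is that, with independent visits, this product squares an imbalance that can be computed from the sample. No model for the covariates is then needed, in contrast to the model-X approach of Candès et al. (2018).

## 2 Model Selection using BASTE

Let $y_{ij}\in[0,1]$ be the response of cluster $i=1,\dots,n$ at visit $j=1,2$, and let $x_{ij}\in\mathbb R^{p+1}$ be its covariates, with coordinates numbered $0,\dots,p$. Further visits may be discarded. Given all the covariates, the responses are independent, the law of $y_{ij}$ depends only on $i$ and $x_{ij}$, and

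$$
\mathrm E(y_{ij}\mid x_{ij})=f_i(x_{ij})=g_i(\theta_i^Tx_{ij}),\qquad \theta_{i0}=1. \tag{1}
$$

Here $g_i:\mathbb R\to[0,1]$ is nondecreasing, and at most $s$ of $\theta_{i1},\dots,\theta_{ip}$ are non-zero, for a known bound $s\ge1$. The pairs $(g_i,\theta_i)$ are otherwise arbitrary. If they are random, they are independent of the covariates and we condition on them.

Covariate $k$ is *null* if $\theta_{ik}=0$ for all $i$, *fixed* if $\theta_{ik}=\beta_k\ne0$ for all $i$, and *composite* if $\theta_{ik}$ varies with $i$. We set $\beta_k=0$ for null covariates. We assume a known bound on the fixed slopes, and rescale covariate 0 so that $|\beta_k|\le1$.

Some normalization is unavoidable, because a rescaling of $\theta_i$ can be absorbed into $g_i$. Consider a GLMM with an increasing link in which covariate 0 is known *a priori* to have a positive, fixed coefficient. Exponential families are stochastically increasing in their means, so any nondecreasing transformation of the response into $[0,1]$ satisfies (1). Fixed and random intercepts are absorbed into $g_i$. Gaussian, Poisson and Bernoulli mixed models are thus included, and the three classes have their usual meaning.

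We consider two sampling schemes, each with an unknown distribution $P$. Under *independent visits*, the $2n$ vectors $x_{ij}$ are independent draws from $P$. Under *dependent visits*, the $n$ pairs $(x_{i1},x_{i2})$ are independent draws from $P$.

Let $e_k$ be the $k^{th}$ coordinate vector. For a covariate $k$ and a trial slope $\rho$, write

$$
S_\rho h(x)=h(x+e_k-\rho e_0),\qquad \delta_i=S_\rho f_i-f_i .
$$

Let $\mathcal H$ consist of the empty set, the whole space, and the sets $\{\theta^Tx>t\}$ and $\{\theta^Tx\ge t\}$ with $\theta$ as in (1) and $t\in\mathbb R$.

**Lemma 1.** *The function $\delta_i$ vanishes if $\theta_{ik}=\rho$, is nonnegative if $\theta_{ik}>\rho$, and is nonpositive if $\theta_{ik}<\rho$. Each $f_i$ is a mixture of indicators of sets in $\mathcal H$.*

Indeed, $\delta_i(x)=g_i(\theta_i^Tx+\theta_{ik}-\rho)-g_i(\theta_i^Tx)$, and $f_i=\int_0^1 1\{f_i>t\}\,dt$. The lemma suggests looking for two weightings of the sample that no set in $\mathcal H$ can distinguish from translates of each other.

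Fix $\alpha\in(0,1)$ and a bound $A\ge1$ on the weights, and set

$$
\ell=\log(12np/\alpha),\qquad \lambda=20A^2\sqrt{\ell/n}.
$$

Partition $[-1,1]$ into $2n+1$ cells: the point $\{0\}$ and $2n$ intervals of length $1/n$. Each cell $I$ is tested for each covariate $k$.

<u>Independent visits</u>: List the $N=2n$ covariate vectors in uniformly random order as $x_{(1)},\dots,x_{(N)}$, and write $\langle\omega,h\rangle=N^{-1}\sum_c\omega_ch(x_{(c)})$. Using only this list, choose $\omega,\omega'\in[0,A]^N$ with $\langle\omega,1\rangle\ge1/2$ to minimize

$$
\sup_{\rho\in\bar I}\ \sup_{H\in\mathcal H}\ \big|\langle\omega',1_H\rangle-\langle\omega,S_\rho1_H\rangle\big|. \tag{2}
$$

Call the minimum $\hat\epsilon$. Let $u_{ij}$ be the entry of $\omega'-\omega$ belonging to $x_{ij}$, and put

$$
T_1=\frac1n\sum_i u_{i1}y_{i1},\qquad T_2=\frac1n\sum_i u_{i1}u_{i2}y_{i1}y_{i2}.
$$

Reject $I$ if $|T_1|>\hat\epsilon+\lambda$ or $T_2>\hat\epsilon^2+\lambda$.

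<u>Dependent visits</u>: List the $N=n$ pairs in random order, and define $\langle\cdot,\cdot\rangle$ as an average over this list. Using only the list, choose four vectors $\omega^{bb'}\in[0,A]^N$, $b,b'\in\{0,1\}$, with $\langle\omega^{00},1\rangle\ge1/2$, to minimize

$$
\max_{b,b'}\ \sup_{\rho\in\bar I}\ \sup_{H,H'\in\mathcal H}\ \big|\langle\omega^{bb'},1_H\otimes1_{H'}\rangle-\langle\omega^{00},S_\rho^b1_H\otimes S_\rho^{b'}1_{H'}\rangle\big|. \tag{3}
$$

Here $(h\otimes h')(x,x')=h(x)h'(x')$, and $S^0_\rho$ is the identity. Again call the minimum $\hat\epsilon$. Indexing the weights by their clusters, put

$$
T_1=\frac1n\sum_i(\omega^{10}_i-\omega^{00}_i)y_{i1},\qquad
T_2=\frac1n\sum_i(\omega^{11}_i-\omega^{10}_i-\omega^{01}_i+\omega^{00}_i)y_{i1}y_{i2}.
$$

Reject $I$ if $|T_1|>\hat\epsilon+\lambda$ or $T_2>3\hat\epsilon+\lambda$.

In either case, let $\hat C_k$ be the union of the cells that are not rejected. BASTE declares covariate $k$ null if $0\in\hat C_k$, fixed if $0\notin\hat C_k\neq\emptyset$, and composite if $\hat C_k=\emptyset$. These decisions are nested. A covariate receives a random slope only after it has been admitted to the model.

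## 3 Finite-Sample and Minimax Properties

Error control requires nothing beyond the assumptions of Section 2. Throughout, BASTE means the version that matches the sampling scheme.

**Theorem 1.** *For every $n$, $p$ and $P$, with probability at least $1-\alpha$, we have $\beta_k\in\hat C_k$ for all null and fixed covariates. On this event no null covariate is selected, and no fixed covariate is declared composite.*

To obtain power, we use two regularity conditions.

(C1) *Overlap for covariate $k$.* There is a probability measure $\nu$ whose translates by $be_k+te_0$, for $b\in\{0,1\}$ and $|t|\le2$, are all bounded above by $AP$. Under dependent visits, $\nu$ is a measure on pairs, and each member of the pair has its own $(b,t)$.

(C2) *Responsiveness.* For some $a>0$, at least half of the clusters are *responsive*. This means that, with $P$-probability at least $1-1/(8A)$,
$$|g_i(\theta_i^Tx+t)-g_i(\theta_i^Tx)|\ge a|t|\quad\text{for all }|t|\le1.$$
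Under dependent visits, the event refers to both members of the pair.

Condition (C1) says that covariates 0 and $k$ retain some variation given all the others. It requires a continuous reference covariate, but covariate $k$ may be binary. No smoothness or sparsity is imposed on the dependence among the covariates. Under dependent visits, covariates that are constant within clusters may be included and are adjusted for, but they do not satisfy (C1) themselves. Condition (C2) excludes links that are flat over the range of the data.

Let $R$ be the set of responsive clusters. We measure the heterogeneity of a slope by the truncated variance

$$
\tau_k^2=\inf_\rho\Delta_k^2(\rho),\qquad \Delta_k^2(\rho)=\frac1n\sum_{i\in R}\min\{(\theta_{ik}-\rho)^2,1\}.
$$

Set $r_n=\sqrt{\ell/n}+s\ell/n$ under independent visits, and $r_n=\sqrt{s\ell/n}$ under dependent visits.

**Theorem 2.** *If (C2) holds, there is a constant $C$, depending only on $A$ and $a$, such that the following holds with probability at least $1-2\alpha$. The conclusion of Theorem 1 is true and, for every $k$ satisfying (C1) and every $\rho\in\hat C_k$:*

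*(a) Fixed effects: $|\rho-\beta_k|\le C\sqrt{s\ell/n}$ if $k$ is null or fixed.*

*(b) Random effects: $\Delta_k^2(\rho)\le Cr_n$.*

*In particular, all $p$ covariates are classified correctly on this event if every non-null covariate satisfies (C1), every fixed covariate has $|\beta_k|>C\sqrt{s\ell/n}$, and every composite covariate has $\tau_k^2>Cr_n$.*

Taking $\alpha=1/n$ gives selection consistency with clusters of size two. For bounded $s$ and signals bounded away from zero, it allows $\log p=o(n)$ candidate random effects.

As an example, take Gaussian covariates whose covariance matrix has eigenvalues bounded away from zero and infinity, as in the simulations of Hui et al. (2017a). Then (C1) holds with $\nu$ uniform on a square around the conditional mean of $(x_0,x_k)$ given the rest. Condition (C2) holds with high probability if the common mean function has a positive continuous derivative and the linear predictor has a bounded second moment. Suppose that $\theta_{ik}$ is Gaussian with variance $\sigma_k^2\le1$. With high probability, no interval of length $0.4\sigma_k$ contains more than a quarter of the slopes, and so $\tau_k^2\ge\sigma_k^2/100$. Thus $r_n$ is a threshold for the usual variance component.

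We next give the lower bounds. Part (a) is a routine parametric benchmark. Parts (b) and (c) show that the factor $\sqrt s$ cannot be removed.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following statements hold, with two binary responses per cluster.*

*(a) Let $p\ge16$. Let all covariates at all visits be independent, with $x_0$ uniform on $[-3,3]$ and the others uniform on $\{\pm1/2\}$. Suppose that $\operatorname{logit}f_i(x)=x_0+\theta_{ik}x_k$ for one unknown $k$, with independent $\theta_{ik}\sim\mathcal N(0,\tau^2)$. If $\tau^2\le c\sqrt{\log(p)/n}$, every procedure misidentifies $k$ with probability at least $1/2$, for some $k$.*

*(b) Let $n\to\infty$ with $s\le\min(p,\sqrt n)$. There are models with independent visits in which covariate 1 is fixed, with*
$$\beta_1\ge c\sqrt{s/n}\,(\log n)^{-4},$$
*against which the following is true. Any test that covariate 1 is null, with level $\alpha$ under independent visits, has power at most $\alpha+o(1)$.*

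*(c) Under the same growth condition, there are models in which the $\theta_{i1}$ are independent and uniform on $\{\pm\tau\}$, with*
$$\tau^2\ge c\sqrt{s/n}\,(\log n)^{-6},$$
*against which any such test with level $\alpha$ under dependent visits has power at most $\alpha+o(1)$.*

*In (b) and (c), the level need only hold over models in which all clusters use the same $s$ candidates, covariate 1 satisfies (C1) with $A=144$, and every cluster is responsive with $a=1/40$. The alternatives also have these properties.*

Part (b) also applies under dependent visits, which form the larger class. The proofs of all the results are given in the Appendix.

## 4 Computation

Problems (2) and (3) are linear programs. The shifted indicators are monotone in $\rho$, so only the endpoints of $I$ need to be checked. The class $\mathcal H$ then produces $(np)^{O(s)}$ distinct constraints. Enumerating them is the expensive step, and information about $P$ lets us avoid it.

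<u>Known or estimated covariate distribution</u>: Consider independent visits. Let $\bar\nu$ be the law of $x+te_0$, where $x\sim\nu$ and $t$ is independent and uniform on $[-1,1]$. Choose $\rho_I\in I$, let $\bar\nu_I$ be the translate of $\bar\nu$ by $e_k-\rho_Ie_0$, and put $u_I=d\bar\nu_I/dP-d\bar\nu/dP$.

**Proposition 1.** *Assume independent visits, (C2), and (C1) for every $k$. Suppose that for every $k$ and $I$ we have a function $\hat u_I$, independent of the data, with $|\hat u_I|\le A$ and $\int|\hat u_I-u_I|\,dP\le\epsilon$ for a known $\epsilon\le1$. Use $u_{ij}=\hat u_I(x_{ij})$ and $\hat\epsilon=\epsilon+1/n$. Then Theorems 1 and 2 hold for any $s\le p$, with the bounds $C(\sqrt{\ell/n}+\epsilon)$ in (a) and $C(\sqrt{\ell/n}+\epsilon^2)$ in (b).*

This version needs $O(pn^2)$ function evaluations. An error $\epsilon$ of order $n^{-1/4}$ is enough to retain the parametric threshold for random slopes.

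<u>Unknown covariate distribution</u>: Here a standard cryptographic assumption rules out any comparable shortcut. For $z\in\{\pm1\}^d$ and $J\subseteq\{1,\dots,d\}$, let $\chi_J(z)=\prod_{l\in J}z_l$. The *learning parity with noise* (LPN) assumption, in its decision form (Blum et al. (1993)), concerns independent pairs $(z,\zeta)$ with $z$ uniform. In one case, $\zeta$ is $\chi_J(z)$ flipped with probability $1/8$, for a single uniformly chosen $J$. In the other, $\zeta$ is an independent fair sign. The assumption is that every randomized algorithm running in time polynomial in $d$ has advantage $o(1)$ in distinguishing the two cases.

**Theorem 4.** *Assume LPN. Let $p=s=d+1\to\infty$, and let $n\to\infty$ be polynomially bounded in $d$. There are models with independent visits in which covariate 1 satisfies (C1) with $A=144$ and, with probability tending to one, (C2) holds with $a=1/40$ and $\tau_1^2\ge1/(16d^2)$. Against these models, any polynomial-time test that covariate 1 is null, with level $\alpha$ under independent visits, has power at most $\alpha+o(1)$.*

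By Theorem 2, BASTE declares this covariate composite with probability at least $1-2\alpha-o(1)$ once $n$ is a large multiple of $d^4\log d$. The obstruction is therefore computational.

## 5 Discussion

Two responses per cluster is the smallest number for which our results can hold. With one binary response and a link that is linear over the range of the data, a symmetric random slope has no effect on the distribution of the observations.

Several limitations remain. The reference covariate must be specified, and the covariates must be independent of the cluster effects. The constants are conservative, and we have not studied numerical performance. Theorems 3(b), 3(c) and 4 use links that differ between clusters, as (1) permits. Whether these barriers persist when the link is known to be logistic, with the two distributions still unknown, is open.

## Appendix: Proofs

We use standard concentration inequalities as given in Boucheron et al. (2013) and Vershynin (2018).

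### A.1 Proof of Theorem 1

**Lemma 2.** *With probability at least $1-\alpha$, the following holds for all $k$, $I$ and $\rho\in I$. Under independent visits, the numbers $D_i=\langle\omega'-\omega,f_i\rangle$ satisfy*

$$
|D_i-\langle\omega,\delta_i\rangle|\le\hat\epsilon,\qquad
\Big|T_1-\frac1n\sum_iD_i\Big|\le\lambda,\qquad
\Big|T_2-\frac1n\sum_iD_i^2\Big|\le\lambda. \tag{4}
$$

*Under dependent visits,*

$$
\Big|T_1-\frac1n\sum_i\langle\omega^{00},\delta_i\otimes1\rangle\Big|\le\hat\epsilon+\lambda,\qquad
\Big|T_2-\frac1n\sum_i\langle\omega^{00},\delta_i\otimes\delta_i\rangle\Big|\le3\hat\epsilon+\lambda. \tag{5}
$$

*Proof.* Condition on the list, which fixes the weights. By exchangeability, its entries are assigned to their original positions by a uniform random permutation. Each response can be generated from its covariate vector and an independent uniform variable.

Each statistic is an average of $n$ terms bounded by $M=2A^2$ in absolute value. A transposition changes it by at most $4M/n$. Changing the uniform variables of one cluster changes it by at most $2M/n$. Reveal the permutation one position at a time, and then the uniform variables one cluster at a time. The increments of the Doob martingale obey these two bounds, and their squared bounds sum to at most $36M^2/n$. By Azuma's inequality, the statistic is within $9M\sqrt{\ell/n}$ of its conditional mean, except with probability $2e^{-\ell}$. There are at most $6np$ statistics, so the total failure probability is at most $\alpha$.

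Under independent visits, the $i^{th}$ term of $T_1$ has conditional mean $D_i$. That of $T_2$ has conditional mean

$$
\frac{1}{N(N-1)}\sum_{c\ne c'}v_cv_{c'}=D_i^2+\frac{D_i^2-N^{-1}\sum_cv_c^2}{N-1},
$$

where $v_c=(\omega'_c-\omega_c)f_i(x_{(c)})$. The last fraction is at most $A^2/n$ in absolute value. This proves the last two inequalities in (4). The first follows from (2) and the mixture representation in Lemma 1.

Under dependent visits, the $i^{th}$ term of $T_2$ has conditional mean $\langle\omega^{11}-\omega^{10}-\omega^{01}+\omega^{00},f_i\otimes f_i\rangle$. Apply (3) and Lemma 1 to each of the first three weights. The mean is then within $3\hat\epsilon$ of $\langle\omega^{00},\delta_i\otimes\delta_i\rangle$. For $T_1$, take $H'$ to be the whole space. ∎

If $\theta_{ik}=\beta_k$ for all $i$, take $\rho=\beta_k$. Then every $\delta_i$ vanishes, and (4) or (5) shows that the cell containing $\beta_k$ is not rejected. This proves Theorem 1. ∎

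### A.2 Proofs of Theorem 2 and Proposition 1

Here $C$ depends only on $A$ and $a$. We may assume that $n/(s\ell)$ exceeds a large constant. Otherwise (a) and (b) follow from $|\rho-\beta_k|\le2$ and $\Delta_k^2\le1$.

*Step 1: the imbalance is small.* The class $\mathcal H$ is closed under translation, and is a union of at most $p^s$ classes of VC dimension $O(s)$. By Sauer's lemma, both $\mathcal H$ and the class of products $H\times H'$ have VC dimension $O(s\ell)$.

Let $w$ be a fixed function with values in $[0,A]$, and let $G$ range over the relevant class. The VC bound and the bounded differences inequality give

$$
\sup_G\Big|\langle w,1_G\rangle-\int_Gw\,dP\Big|\le C\sqrt{s\ell/n} \tag{6}
$$

except with probability $e^{-2\ell}$. For the expectation of the supremum, apply the usual VC bound to the sets $\{(x,t):x\in G,\ t\le w(x)\}$, with $t$ uniform on $[0,A]$, and use Jensen's inequality.

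Under independent visits, take as trial weights the values of $w=d\bar\nu/dP$ and $w'=d\bar\nu_I/dP$, defined in Section 4. They lie in $[0,A]$ by (C1), and $\langle w,1\rangle\ge1/2$ by (6). Since $\theta_0=1$, each $\theta^Tx$ has density at most $1/2$ under $\bar\nu$. Hence

$$
\Big|\bar\nu_I(H)-\int S_\rho1_H\,d\bar\nu\Big|\le1/n\qquad(\rho\in\bar I,\ H\in\mathcal H). \tag{7}
$$

Together, (6) and (7) give $\hat\epsilon\le C\sqrt{s\ell/n}$.

Under dependent visits, smooth both members of the pair by independent uniform variables, and use the densities of the four translates. Each member contributes at most $1/(2n)$ to the analogue of (7), so the same bound holds. At most $12np$ functions $w$ are used, and the total failure probability is at most $\alpha/2$.

*Step 2: all feasible weights retain the signal.* For $i\in R$, call a list entry good if it satisfies the inequality in (C2). By Hoeffding's inequality, except with probability $ne^{-n/(32A^2)}\le\alpha/2$, the fraction of bad entries is at most $1/(4A)$ for every $i\in R$. Any feasible $\omega$ or $\omega^{00}$ then gives the good entries mass at least $1/4$.

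Put $m_i=\min(|\theta_{ik}-\rho|,1)$. Monotonicity gives $|\delta_i|\ge am_i$ at good entries, and $\delta_i$ never changes sign. Thus, for $i\in R$ and in the respective schemes,

$$
|\langle\omega,\delta_i\rangle|\ge\frac{am_i}4,\qquad
|\langle\omega^{00},\delta_i\otimes1\rangle|\ge\frac{am_i}4,\qquad
\langle\omega^{00},\delta_i\otimes\delta_i\rangle\ge\frac{a^2m_i^2}4. \tag{8}
$$

The last inner product is nonnegative for every $i$.

*Step 3: conclusion.* Work on these events and the event of Lemma 2, and let $\rho\in\hat C_k$. If $k$ is null or fixed, all the $\delta_i$ have the same sign and $m_i\ge|\rho-\beta_k|/2$. Since $|T_1|\le\hat\epsilon+\lambda$ and $|R|\ge n/2$,

$$
a|\rho-\beta_k|/16\le2\hat\epsilon+2\lambda .
$$

This proves (a). Under independent visits, $D_i^2\ge\langle\omega,\delta_i\rangle^2/2-\hat\epsilon^2$. Therefore $T_2\le\hat\epsilon^2+\lambda$ implies

$$
a^2\Delta_k^2(\rho)/32\le2\hat\epsilon^2+2\lambda .
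$$

Under dependent visits, (5) and (8) give $a^2\Delta_k^2(\rho)/4\le6\hat\epsilon+2\lambda$. This proves (b).

Under the stated signal conditions, (a) excludes zero from $\hat C_k$ for fixed covariates, and (b) makes $\hat C_k$ empty for composite covariates. Theorem 1 supplies the remaining decisions. ∎

For Proposition 1, the terms of $T_1$ are independent with means $D_i=\int\hat u_If_i\,dP$, and those of $T_2$ are independent with means $D_i^2$. By (7) and Lemma 1, $|D_i-\int\delta_i\,d\bar\nu|\le\epsilon+1/n$. Hoeffding's inequality gives (4), with $\int\delta_i\,d\bar\nu$ in place of $\langle\omega,\delta_i\rangle$. Since $\bar\nu\le AP$, the good set of a responsive cluster has $\bar\nu$-mass at least $7/8$. The first inequality in (8) therefore holds with the same substitution, and Step 3 applies. ∎

### A.3 Proof of Theorem 3

For (a), compare each model with the model having $\tau=0$. Under the latter, every response pair has conditional probability at least $(1+e^3)^{-2}$. A second-order Taylor expansion shows that a centered random slope changes this probability by $O(\tau^2)$. The Kullback–Leibler divergence for the whole sample is thus at most $Cn\tau^4$. By Fano's inequality, the average probability of identifying $k$ is at most $(Cn\tau^4+\log2)/\log p$. This is at most $1/2$ for small $c$.

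For (b) and (c), we hide a confounder in both the covariate distribution and the response. This strategy is used by Robins et al. (2009) and Cai and Guo (2017). Periodic functions of an index are used to hide directions by Song et al. (2021). Here the links must be monotone, and their linear parts must be hidden as well.

Within a cluster, write $t_j$ for covariate 0 at visit $j$, $\xi_j/2$ for covariate 1 with $\xi_j=\pm1$, and $z_j\in\mathbb R^d$ for the next $d=s-1$ covariates. The remaining covariates are zero. Put $Y_j=2y_j-1$ and $F=2f-1$. We draw the cluster parameters independently from a common law, which preserves the level of a test. The conditional density of $(Y_1,Y_2)$ relative to fair signs is then

$$
\mathrm E_F\prod_{j=1}^2\{1+Y_jF(x_j)\}. \tag{9}
$$

Densities are taken relative to the law $\mu$ under which all variables are independent, $t_j$ is uniform on $[-3,3]$, $z_j\sim\mathcal N(0,I)$, and the signs are fair. All statements below are for large $n$, and $C$ is an absolute constant.

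Let $K=2\lceil10\log n\rceil$. If $d<K^4$, take $F=(t+\theta_1\xi/2)/10$ with independent covariates. Use $\beta_1=K^{-4}\sqrt{s/n}$ in (b) and $\tau^2=K^{-6}\sqrt{s/n}$ in (c). The divergences from $\theta_1=0$ are $O(n\beta_1^2)$ and $O(n\tau^4)$, and both tend to zero. We therefore assume that $d\ge K^4$.

*Step 1: the hidden directions.* Put

$$
Q=\lfloor\exp\{d/(20K^2)\}\rfloor,\qquad L=\lceil C_1K^2n/d\rceil ,
$$

where $C_1\ge1$ is chosen in Step 5. No constant $C$ below depends on $C_1$. We have $K^2d\le L\le n$, $n/L^2\to0$ and $L^2/\sqrt Q\to0$.

Draw $Q$ independent uniform unit vectors in $\mathbb R^d$, and let $U$ be a uniformly chosen subset of size $L$. Except with probability $Q^2e^{-d/(8K^2)}=o(1)$, distinct vectors satisfy $|u^Tu'|\le1/(2K)$. Call $U$ regular if

$$
M_U=\frac1L\sum_{u\in U}uu^T\preceq\frac2dI,\qquad \|\bar u\|^2\le\frac KL,\quad\text{where }\bar u=\frac1L\sum_{u\in U}u .
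$$

Regularity has probability tending to one, by the standard sample covariance bound for $L/d\to\infty$ and Markov's inequality. Fix a collection of $Q$ vectors that satisfies the inner product bound and for which $U$ is regular with probability $1-o(1)$.

Define the phases $\phi_{uj}=2Ku^Tz_j$. Let $\mathrm E^\circ$ denote expectation under $\mu$ after the phases are replaced by independent uniform variables on $[0,2\pi]$, independent of everything else. Consider

$$
Z=\prod_{j=1}^2\pi_j(z_j)\exp\Big(\mathrm i\sum_uk_{uj}\phi_{uj}\Big).
$$

Here the $k_{uj}$ are integers with $\sum_u|k_{uj}|\le K$, and each $\pi_j$ is a product of at most two linear forms with unit coefficient vectors. We claim that

$$
|\mathrm E_\mu Z-\mathrm E^\circ Z|\le(1+2K^2)e^{-K^2}. \tag{10}
$$

The two expectations agree if all the $k_{uj}$ vanish. Otherwise $\mathrm E^\circ Z=0$ and, for some $j$,

$$
\Big\|\sum_uk_{uj}u\Big\|^2\ge\sum_uk_{uj}^2-\frac1{2K}\Big(\sum_u|k_{uj}|\Big)^2\ge\frac12 .
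$$

The frequency $v=2K\sum_uk_{uj}u$ then has $\|v\|^2\ge2K^2$. The corresponding Gaussian integral is at most $(1+\|v\|^2)e^{-\|v\|^2/2}$ in modulus, and the other is at most one. This proves (10).

*Step 2: the null models.* Fix a regular $U$. Put $\varepsilon=1/(40K^2)$ and

$$
\psi_\kappa(\eta)=\eta/10+\kappa\varepsilon\cos(2K^2\eta),\qquad\kappa\in\{-1,0,1\},
$$

clipped to $[-1,1]$. These functions are nondecreasing, with slope at least $1/20$ on $[-9,9]$. A cluster has $F=\psi_\kappa(t+v^Tz/K)$, where $(v,\kappa)$ is drawn as follows.

- With probability $1/4$, $v$ is uniform on $U$. We take $\kappa=1$ in (b), and $\kappa$ to be an independent fair sign in (c).
- With probability $1/4$, $-v$ is uniform on $U$ and $\kappa=0$.
- With probability $1/2$, $\kappa=0$ and $v$ is a randomly signed unit eigenvector of $2I/d-M_U$, chosen with probability equal to its eigenvalue.

The last matrix is positive semidefinite with trace one. Thus $\mathrm Ev=0$ and $\mathrm Evv^T=I/d$ for every regular $U$.

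Write $\eta_{uj}=t_j+u^Tz_j/K$ and $c_{uj}=\cos(2K^2\eta_{uj})=\cos(2K^2t_j+\phi_{uj})$. Put

$$
h_j=\frac1{K\sqrt L}\sum_{u\in U}c_{uj},\qquad h_{12}=\frac1{K\sqrt L}\sum_{u\in U}c_{u1}c_{u2}.
$$

Let $G_U=(1+\xi_1h_1)(1+\xi_2h_2)$ in (b), and $G_U=1+\xi_1\xi_2h_{12}$ in (c). The covariates have density $\bar G_U$, obtained by clipping each $h$ to $[-1/2,1/2]$. The visits are independent in (b), and covariate 1 is null in both cases.

For (C1), let $\nu$ have $t$ uniform on $[-1,1]$, $\xi=-1$ and $z$ standard Gaussian, independently at each visit. Its translates have density ratio at most $144$. Every cluster is responsive with $a=1/40$, since $|v^Tz|\le K$ with probability tending to one.

Under $\mathrm E^\circ$, each $Kh$ is a normalized sum of independent symmetric variables bounded by one. Expanding its $K^{th}$ power and using (10) gives

$$
\mathrm E_\mu(Kh)^K\le K^{K/2}+L^{K/2}(1+2K^2)e^{-K^2}\le2K^{K/2}.
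$$

Hence $\mu(|h|>1/2)\le n^{-20}$, and each $h$ has bounded moments of every fixed order.

Let $E_U$ be the event that $|v^Tz_j|\le K$ for both $j$ and all possible $v$. Then $\mu(E_U^c)\le n^{-20}$. On $E_U$ no link is clipped, and (9) equals $B+W_U$, where

$$
B=\prod_j(1+Y_jt_j/10)+\frac{Y_1Y_2\,z_1^Tz_2}{100dK^2}
$$

does not depend on $U$. In (b),

$$
W_U=\frac1{4L}\sum_{u\in U}\Big[\varepsilon Y_1c_{u1}\Big(1+\frac{Y_2\eta_{u2}}{10}\Big)+\varepsilon Y_2c_{u2}\Big(1+\frac{Y_1\eta_{u1}}{10}\Big)+\varepsilon^2Y_1Y_2c_{u1}c_{u2}\Big].
$$

In (c), only the last term in the brackets is present. On $E_U$ we have $B\ge0.48$ and $|W_U|\le0.1$.

*Step 3: the alternative.* Let the covariates have their law under $\mu$. Let $F=\psi_0(t+\theta_1\xi/2+v^Tz/K)$, where $v$ is a uniformly chosen signed coordinate vector. Put $w=\varepsilon/(2K\sqrt L)$. In (b), take $\theta_1=\beta_1=5w$. In (c), take $\theta_1=\pm\tau$ independently of $v$, with $\tau^2=25\varepsilon^2/(K\sqrt L)$. These values have the orders stated in the theorem.

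Outside an event of probability $n^{-20}$, (9) equals $B+W_*$ with $B\ge0.48$. In (b),

$$
W_*=\frac w4\Big[Y_1\xi_1\Big(1+\frac{Y_2t_2}{10}\Big)+Y_2\xi_2\Big(1+\frac{Y_1t_1}{10}\Big)\Big]+\frac{w^2}{16}Y_1Y_2\xi_1\xi_2 ,
$$

and in (c), $W_*=\tau^2Y_1Y_2\xi_1\xi_2/400$.

To remove the common term $B$, define the bounded probability densities

$$
r_U=\bar G_U(1+10W_U1_{E_U}),\qquad r_*=1+10W_*\ge1/2 .
$$

Given a draw from either density, keep the responses with probability $1/10$. Otherwise redraw them with conditional density $(10B-1)/9$, using an arbitrary rule where this is not a density. This transformation does not depend on $U$. It produces the null or alternative law of a cluster, up to total variation $n^{-20}$.

It is therefore enough to show that the average of $r_U^{\otimes n}$ over regular $U$ approaches $r_*^{\otimes n}$ in total variation.

*Step 4: inner products of the densities.* We show that, for regular $U$ and $U'$,

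$$
\int\frac{(r_U-r_*)(r_{U'}-r_*)}{r_*}\,d\mu\le\frac{C|U\cap U'|}L+o(1/n), \tag{11}
$$

uniformly.

First replace $r_U$ by $\tilde r_U=G_U(1+10W_U)$. The two functions have bounded fourth moments and differ on a set of probability $O(n^{-20})$. The error is thus $o(1/n)$.

Next replace $\mathrm E_\mu$ by $\mathrm E^\circ$. The density $r_*$ does not depend on $z$. For fixed $(t,\xi,Y)$, the integrand is therefore a linear combination of functions covered by (10), with coefficients of total absolute value at most $CL^2$. The error is again $o(1/n)$.

Let $\bar r_U$ be the average of $\tilde r_U$ over the independent phases alone. Distinct cosines are independent with mean zero and second moment $1/2$. In (c), this gives $\bar r_U=r_*$. In (b), it gives

$$
\bar r_U-r_*=\frac{w}{4K}Y_1Y_2(\xi_1\bar u^Tz_2+\xi_2\bar u^Tz_1)+\frac{15w^2}{8}Y_1Y_2\xi_1\xi_2 .
$$

By regularity, $\|\bar r_U-r_*\|_{L^2(\mu)}\le C/L$. The phase averages therefore contribute $O(L^{-2})=o(1/n)$ to (11).

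What remains is the covariance over the phases. It equals the covariance of the conditional means of $\tilde r_U$ and $\tilde r_{U'}$, given the phases indexed by $U\cap U'$. Redrawing the two phases of one $u$ changes each $h$ by $O(L^{-1/2})$. It changes $W_U$ by at most $CL^{-1}(1+|u^Tz_1|+|u^Tz_2|)$. The resulting change in $\tilde r_U$ has second moment at most $C/L$.

By the Efron–Stein and Jensen inequalities, each conditional mean has expected variance at most $C|U\cap U'|/L$. The Cauchy–Schwarz inequality and $r_*\ge1/2$ now give (11).

*Step 5: conclusion.* Choose $C_1$ so that $\exp(Cn/L)\le\sqrt Q$, where $C$ is the constant in (11). For independent uniform subsets, $\Pr(|U\cap U'|\ge m)\le(L^2/Q)^m$. Conditioning both subsets to be regular costs a factor $1+o(1)$. The $\chi^2$ divergence of the mixture from $r_*^{\otimes n}$ thus satisfies

$$
1+\chi^2=\mathrm E_{U,U'}\Big(\int\frac{r_Ur_{U'}}{r_*}\,d\mu\Big)^n\le\{1+o(1)\}\sum_{m\ge0}\Big(\frac{L^2}{\sqrt Q}\Big)^m\to1 .
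$$

The total variation distance tends to zero, which proves (b) and (c). ∎

### A.4 Proof of Theorem 4

Keep the notation $(t,\xi,z,Y,F)$, with $t$ uniform on $[-3,3]$ and $z$ now uniform on $\{\pm1\}^d$. Each cluster draws independent fair signs $\sigma_1,\dots,\sigma_d$ and $\kappa$.

In the null model indexed by $J$, let $\mathrm E(\xi\mid t,z)=\chi_J(z)/4$. With probabilities $2/3$, $1/6$ and $1/6$, a cluster has

$$
F=\frac t{10},\qquad F=\frac1{4d}\Big\{\sum_{l\in J}\sigma_lz_l+\kappa\chi_J(z)\Big\},\qquad F=\frac1{4d}\sum_{l\notin J}\sigma_lz_l .
$$

Each function has the form (1). For the second, $m=\sum_{l\in J}\sigma_lz_l$ determines $\chi_J(z)$. When $m$ increases by two, the parity term changes by at most two, so $F$ is nondecreasing in $m$. In turn, $m$ is a nondecreasing step function of the index $t+4m$. The third function is handled in the same way.

With $\gamma=1/(96d^2)$, formula (9) becomes $B+\gamma Y_1Y_2\chi_J(z_1)\chi_J(z_2)$, where

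$$
B=\frac13+\frac23\prod_j(1+Y_jt_j/10)+\gamma Y_1Y_2z_1^Tz_2\ge\frac12
$$

does not depend on $J$.

In the alternative, $\xi$ is an independent fair sign. With the same three probabilities, a cluster has

$$
F=\frac{t+\kappa\tau\xi/2}{10},\qquad F=\frac{\sigma^Tz}{4d},\qquad F=0,
$$

where $\tau=5/(8d)$. Formula (9) is now $B+(\gamma/16)Y_1Y_2\xi_1\xi_2$, because $\tau^2/600=\gamma/16$. Condition (C1) holds as before, and clusters of the first type are responsive. With probability tending to one, each of the slopes $\pm\tau$ occurs in at least $n/4$ of them. Then (C2) holds and $\tau_1^2\ge\tau^2/4\ge1/(16d^2)$.

Given $2n$ LPN pairs $(z,\zeta)$, assign one to each visit. Draw $t$ independently, and draw signs $(\xi,b)$ with probability

$$
\tfrac14\{1+(\xi+b)\zeta/3+\xi b/16\}.
$$

Draw the two responses of each cluster with density $B+16\gamma Y_1Y_2b_1b_2$, and discard $b_1$ and $b_2$. All these probabilities are positive, and the construction takes polynomial time.

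If $\zeta$ is a noisy parity, then $\mathrm E(\zeta\mid z)=3\chi_J(z)/4$. The conditional law of $(\xi,b)$ given $z$ factorizes as

$$
\tfrac14\{1+\xi\chi_J(z)/4\}\{1+b\chi_J(z)/4\}.
$$

Averaging over $b_1$ and $b_2$ gives exactly the null model indexed by $J$. If $\zeta$ is a fair sign, then $\xi$ is independent of $z$ and $\mathrm E(b\mid\xi,z)=\xi/16$. This gives exactly the alternative.

A polynomial-time test of level $\alpha$ whose power exceeded $\alpha$ by a non-vanishing amount would therefore contradict LPN. ∎
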